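# Sliced-Wasserstein Estimation with Spherical Designs: A Dimension-Free Error Bound, Sharp up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Sliced-Wasserstein (SW) distance of order two is an integral over the unit sphere of $\mathbb R^d$. Several of the best methods for computing it, including spherical harmonics control variates and spherical designs, integrate low-degree polynomials exactly. We determine, up to a logarithmic factor, what this exactness guarantees when the weights are nonnegative. Every such rule of degree $t\ge2$ has error at most $C\log^7t/(t(t+d))$ for all pairs of measures on the unit ball, where $C$ is an absolute constant. For all $d,t\ge2$, some spherical $t$-design has error at least $c/(t(t+d))$ on some pair. The squared distance itself is at most $4/d$, and on this scale the degree needed for a given accuracy does not grow with the dimension. This property fails for general Lipschitz or convex integrands. The proof rests on a localization principle, which also shows that these rules estimate the solid angle of every polyhedral cone with $N$ facets within $C\log^2(Nt)/\sqrt t$.

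## 1. Introduction

The Sliced-Wasserstein distance (Rabin et al., 2012) compares two probability measures on $\mathbb R^d$ by averaging the transport costs between their one-dimensional projections. Its appeal is that it remains usable when $d$ is large. In practice, the average over directions is replaced by a finite weighted sum, and the choice of this sum governs the accuracy.

A successful principle is to make the sum exact on spherical harmonics of low degree. The Spherical Harmonics Control Variates (SHCV) estimate of Leluc et al. (2024) does so by reweighting random directions. Its analysis combines the Lipschitz continuity of the integrand with the Jackson theorem of Newman and Shapiro (1964). For measures on the unit ball, this gives a polynomial of degree $t$ within $O(d/t)$ of the integrand. However, the quantity being computed is at most $4/d$. The bound is therefore informative only for $t\gg d^2$, while the experiments in that paper use degree four in dimension twenty.

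In this paper, we ask whether exactness at a fixed degree guarantees anything as the dimension grows. Regularity of the integrand cannot settle the question, since a rule of fixed degree can be entirely wrong on a Lipschitz convex function. We show that the answer is nevertheless positive for $\mathrm{SW}_2^2$ and rules with nonnegative weights. The worst-case error on the unit ball is
$$\frac1{t(t+d)}$$
up to a power of $\log t$, jointly in $d$ and $t$. The reason is combinatorial: sorting can be expressed by short formulas in $\max$ and $\min$, and exact rules cannot distort such formulas by much.

**Related methods.** Rowland et al. (2019) average over random orthonormal bases, which are exact in degree three on even functions. Petrovic et al. (2025) express the variance of this estimate in spherical harmonics. Clément and Steinerberger (2026) recommend spherical designs of higher degree and compare the variances of particular randomly rotated designs. These variance results concern one integrand at a time. Tanguy et al. (2023) prove uniform convergence of the Monte Carlo estimate over compact sets of point clouds, and the deterministic approximation of Nadjahi et al. (2021) is accurate under weak dependence assumptions. For arbitrary designs, the guarantees for SW that we know of come from Jackson's theorem; see An (2026) for the underlying bound on $\mathbb S^2$.

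Our question is also related to the theory of bounded independence. Diakonikolas et al. (2010a) show that bounded independence preserves the probability of a halfspace on the cube. Gopalan et al. (2010) and Diakonikolas et al. (2010b) treat intersections of $N$ halfspaces, with an order of independence polynomial in $N$. The sharp rate for SW calls for a polylogarithmic dependence on $N$, which we establish on the sphere.

**Contributions.**

- We prove an upper bound for every rule with nonnegative weights. It involves neither the number of directions nor the number of atoms of the measures, and it extends to unbounded measures under a moment condition (Theorem 1).
- We prove a lower bound that matches it up to $\log^7t$, for all $d,t\ge2$ (Theorem 2).
- We prove a localization inequality for max–min formulas (Theorem 3), with an application to polyhedral cones (Corollary 3).

**Outline.** Section 2 introduces the integrand and Section 3 the integration rules. Section 4 states the results and Section 5 concludes. The appendix contains the proofs.

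**Notation.** Throughout, $d\ge2$ and $t\ge2$ are integers. The uniform distribution on $\mathbb S^{d-1}$ is $\mathrm U$, and $\mathrm I(g)=\int g\,\mathrm{dU}$. For a probability measure $Q$, we write $Q(g)=\int g\,\mathrm dQ$ and $\|g\|_Q=Q(g^2)^{1/2}$. The letters $C,c$ in bounds denote positive absolute constants that may change between occurrences. We set
$$\varepsilon=\frac d{t(t+d)}\in[t^{-2},t^{-1}],\qquad u=\sqrt d\,\theta\quad(\theta\in\mathbb S^{d-1}).$$

## 2. The Sliced-Wasserstein Integrand

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments. Let $q_{\mu,\theta}$ be the quantile function of $\langle\theta,X\rangle$ for $X\sim\mu$. Then
$$\mathrm{SW}_2^2(\mu,\nu)=\mathrm I(f_{\mu,\nu}),\qquad f_{\mu,\nu}(\theta)=\int_0^1(q_{\mu,\theta}-q_{\nu,\theta})^2 .$$
The integrand is even and continuous. Expanding the square gives
$$f_{\mu,\nu}(\theta)=\int\langle\theta,x\rangle^2\,\mathrm d(\mu+\nu)(x)-\frac2dF_{\mu,\nu}(\theta),\qquad F_{\mu,\nu}(\theta)=d\int_0^1q_{\mu,\theta}\,q_{\nu,\theta}.\tag{1}$$

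We measure the spread of $\mu$ by
$$R_q(\mu)=\min_{a\in\mathbb R^d}\Big(\int\|x-a\|^q\,\mathrm d\mu(x)\Big)^{1/q}.$$
This is at most the radius of any ball containing the support of $\mu$. For a Gaussian measure with covariance $\Sigma$ and $q\ge2$, it is at most $C\sqrt{q\operatorname{Tr}\Sigma}$.

## 3. Integration Rules Exact on Spherical Harmonics

**Definition 1 (Positive rule).** A *positive rule of degree $t$* is a Borel probability measure $Q$ on $\mathbb S^{d-1}$ such that $Q(P)=\mathrm I(P)$ for every polynomial $P$ of degree at most $t$. If $Q$ is uniform on a finite set, this set is a *spherical $t$-design* (Delsarte et al., 1977).

The associated estimate of $\mathrm{SW}_2^2(\mu,\nu)$ is $Q(f_{\mu,\nu})$. Note that $\mathrm U$ is itself a positive rule of every degree.

**Remark 1 (Control variates).** Let $\varphi$ be the vector of the $s$ orthonormal spherical harmonics of degrees $2,4,\dots,2L$. Let $\theta_1,\dots,\theta_n$ be independent and uniform. The SHCV estimate is $\sum_iw_if_{\mu,\nu}(\theta_i)$, where the weights sum to one and
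$$w_i\propto1-\varphi(\theta_i)^\top\hat\Sigma^{-1}\bar\varphi,\qquad \bar\varphi=\frac1n\sum_i\varphi(\theta_i),\qquad\hat\Sigma=\frac1n\sum_i\varphi(\theta_i)\varphi(\theta_i)^\top.\tag{2}$$
If the weights are nonnegative, then $\frac12\sum_iw_i(\delta_{\theta_i}+\delta_{-\theta_i})$ is a positive rule of degree $2L+1$ that gives the same estimate.

## 4. Theoretical Analysis

### 4.1 Elementary Properties

The first term in (1) is quadratic, so it is integrated exactly and the error comes from $F_{\mu,\nu}$ alone. Translating either measure changes $F_{\mu,\nu}$ by a quadratic polynomial. Dilating either measure by $\alpha>0$ multiplies it by $\alpha$. For measures on the unit ball, both $Q(f_{\mu,\nu})$ and $\mathrm I(f_{\mu,\nu})$ lie in $[0,4/d]$, and two antipodal point masses attain $4/d$. Errors should thus be compared with $1/d$.

**Remark 2 (Regularity is not enough).** By Carathéodory's theorem, there is a positive rule $Q$ of degree $t$ with at most $(d+1)^t$ nodes $\theta_i$. The function $g(\theta)=\max_i\langle\theta,\theta_i\rangle^2$ is convex on $\mathbb R^d$ and 2-Lipschitz on the sphere. It satisfies $Q(g)=1$, whereas concentration on the sphere gives $\mathrm I(g)\le Ct\log(d)/d$.

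### 4.2 Error Bounds

**Theorem 1 (Upper bound).** *Let $q=\max(4,\log t)$. For every positive rule $Q$ of degree $t$ and all probability measures $\mu,\nu$ on $\mathbb R^d$ with finite moments of order $q$,*
$$\big|Q(f_{\mu,\nu})-\mathrm{SW}_2^2(\mu,\nu)\big|\le C\,\frac{\log^7t}{t(t+d)}\,R_q(\mu)R_q(\nu).\tag{3}$$

Relative to the scale $R_q(\mu)R_q(\nu)/d$, the error is at most $C\log^7(t)/t$ in every dimension.

**Theorem 2 (Lower bound).** *Let $\mu=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\nu=\mathrm U$. For all $d,t\ge2$, there is a spherical $t$-design whose uniform measure $Q$ satisfies*
$$\big|Q(f_{\mu,\nu})-\mathrm{SW}_2^2(\mu,\nu)\big|\ge\frac c{t(t+d)}.$$

Theorem 1 yields a dimension-free substitute for Jackson's theorem, and a guarantee for SHCV that can be checked from the signs of its weights.

**Corollary 1 (One-sided approximation).** *For $\mu,\nu$ as in Theorem 1, there are polynomials $P_-,P_+$ of degree at most $t$ such that $P_-\le f_{\mu,\nu}\le P_+$ on the whole sphere and $\mathrm I(P_+-P_-)$ is at most a constant times the right-hand side of (3).*

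**Corollary 2 (SHCV).** *If the weights (2) are nonnegative, the SHCV estimate satisfies (3) with $t=2L+1$, simultaneously for all $\mu,\nu$ as in Theorem 1. This event has probability at least $1-8s^2/n$.*

In particular, the measures may depend on the sampled directions, as happens when a model is trained against a fixed set of projections.

**Remark 3 (Number of directions).** For fixed $d$, there are $t$-designs with $n=O(t^{d-1})$ points (Bondarenko et al., 2013). For $d=3$ and measures on a fixed ball, (3) then gives the deterministic rate $n^{-1}\log^7n$. The rate in probability proved for SHCV by Leluc et al. (2024) is $n^{-3/4+o(1)}$. For fixed $t$ and large $d$, a design needs at least of order $d^{\lfloor t/2\rfloor}$ points. In that regime, Theorem 1 describes what exactness certifies and does not assert a gain over Monte Carlo at equal cost.

### 4.3 A Localization Principle

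**Definition 2 (Max–min function).** A *leaf* is a function $\theta\mapsto\langle u,v\rangle+b$ with $\|v\|\le1$ and $b\in\mathbb R$. A *max–min function of size $N$* is given by a formula in $\max$ and $\min$ with at most $N$ leaves, counted with repetition.

The next result is a multivariate counterpart of the Chebyshev–Markov–Stieltjes inequalities.

**Theorem 3 (Localization).** *Let $\kappa\ge1$ be an integer such that $\eta=51\kappa\sqrt{\varepsilon\log(12/\varepsilon)}\le1$. For every positive rule $Q$ of degree $t$ and every max–min function $M$ of size $N$,*
$$Q(M\ge0)^{1/2}\le\mathrm U(M>-\eta)^{1/2}+2Ne^{-\kappa}.$$

**Corollary 3 (Polyhedral cones).** *Let $\mathcal C=\{\theta:\langle\theta,v_j\rangle\ge0\text{ for }j=1,\dots,N\}$, where the $v_j$ are unit vectors. Every positive rule $Q$ of degree $t$ satisfies $|Q(\mathcal C)-\mathrm U(\mathcal C)|\le C\sqrt\varepsilon\log^2(Nt)$.*

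To prove Theorem 3, we view a truncated heat operator as a map from $L_2(\mathrm U)$ to $L_2(Q)$. Exactness implies that this map transmits almost nothing across a slab of width $\eta$. That property passes to unions and intersections, with errors that add up.

Applied directly to sorted projections, localization gives an error of order $\sqrt\varepsilon$, up to logarithms. Reaching order $\varepsilon$ requires a second step. We describe each partial sum of sorted projections relative to a well-chosen atom, and bound the remaining error by a Jensen gap whose average is of second order.

## 5. Conclusion

For rules with nonnegative weights, exactness on spherical harmonics controls the error on $\mathrm{SW}_2^2$ in every dimension. The worst-case rate on the unit ball is $1/(t(t+d))$ up to logarithms. The constants and the exponent of the logarithm were not optimized, and the bound is not meant as a numerical certificate at very small degrees. We do not know whether the logarithm can be removed. Other orders of the distance and general signed weights are not treated here.

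## A. Mathematical Proofs

In Sections A.1 to A.3, $Q$ is an arbitrary positive rule of degree $t$. In particular,
$$\|P\|_Q=\|P\|_{\mathrm U}\quad\text{for every polynomial $P$ of degree at most }t/2.\tag{4}$$

### A.1 Proof of Theorem 3

Let $\kappa$ and $\eta\le1$ be as in the theorem, and set
$$\tau=32\kappa\varepsilon\log(12/\varepsilon),\qquad D=\lfloor t/4\rfloor.$$
Then $\eta\ge9\sqrt{\kappa\tau}$ and $\tau\le1/81$. Since $\varepsilon\ge t^{-2}$, we also have $\kappa\le t/51$, so $\kappa\le D$.

Let $\Delta$ and $\nabla$ be the spherical Laplacian and gradient. The eigenvalue of $-\Delta$ in degree $j$ is $\lambda_j=j(j+d-2)$. Let $\Pi_j$ be the orthogonal projection of $L_2(\mathrm U)$ onto polynomials of degree at most $j$, and define
$$H_s=e^{s\Delta/d},\qquad K_s=\Pi_DH_s .$$
By (4), $K_s$ is a contraction from $L_2(\mathrm U)$ to $L_2(Q)$.

**Lemma 1 (Propagation).** *Let $s\in\{\tau,2\tau\}$ and let $M$ be a max–min function of size $N$. If $\psi\in L_2(\mathrm U)$ vanishes on $\{M>-\eta\}$, then*
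$$\|1_{\{M\ge0\}}K_s\psi\|_Q\le2Ne^{-\kappa}\|\psi\|_{\mathrm U}.$$

*Proof.* We first treat a leaf $z=z_0+b$, where $z_0=\langle u,v\rangle$. Note that $|\nabla z|^2\le d$. For an operator $T$, let $\operatorname{ad}T=zT-Tz$, which does not depend on $b$.

*Step 1: the heat operator.* We use the exponential weights of Davies (1989). For real $a$, smooth $\psi$ and $g=H_s\psi$, integration by parts gives
$$\partial_s\mathrm I(e^{2az}g^2)=-\frac2d\,\mathrm I\big(e^{2az}(|\nabla g|^2+2ag\langle\nabla z,\nabla g\rangle)\big)\le2a^2\,\mathrm I(e^{2az}g^2).$$
Imaginary exponents act unitarily, so $\|e^{az}H_se^{-az}\|\le e^{s|a|^2}$ on $L_2(\mathrm U)$ for all complex $a$. The $\kappa$-th derivative of this entire function of $a$ at zero is $\operatorname{ad}^\kappa H_s$. Cauchy's estimate on the circle $|a|^2=\kappa/(2s)$ yields
$$\|\operatorname{ad}^\kappa H_s\|\le(2e\kappa s)^{\kappa/2}.\tag{5}$$

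*Step 2: truncation.* Let $P$ have degree at most $t$ and $\|P\|_{\mathrm U}=1$. Integrating $-\Delta z_0=(d-1)z_0$ against $z_0P^2$ gives
$$(d-1)\|z_0P\|_{\mathrm U}^2\le d+2\sqrt{d\lambda_t}\,\|z_0P\|_{\mathrm U}.$$
Hence $\|z_0P\|_{\mathrm U}\le6\varepsilon^{-1/2}$. Moreover, $\lambda_{D+1}\ge t(t+d)/32$, so $\|H_s-K_s\|\le e^{-s/(32\varepsilon)}$. Write $\Pi=\Pi_{D+\kappa}$. Expanding the commutator and using $D+2\kappa\le t$, we get
$$\|\Pi\operatorname{ad}^\kappa(H_s-K_s)\Pi\|\le(12\varepsilon^{-1/2})^\kappa e^{-s/(32\varepsilon)}\le\varepsilon^{\kappa/2}.$$
Multiplication by $z_0$ changes the degree of a spherical harmonic by at most one, so $\operatorname{ad}^\kappa K_s=\Pi(\operatorname{ad}^\kappa K_s)\Pi$. Together with (5), this gives
$$\|\operatorname{ad}^\kappa K_s\|\le2(2e\kappa s)^{\kappa/2}.\tag{6}$$
The range of this operator consists of polynomials of degree at most $D+\kappa\le t/2$. By (4), the bound (6) therefore also holds for the norm from $L_2(\mathrm U)$ to $L_2(Q)$.

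*Step 3: one slab.* Let $T$ be any bounded operator from $L_2(\{z\le-\eta\},\mathrm U)$ to $L_2(\{z\ge0\},Q)$. Differentiating $e^{-az}Te^{az}$ in $a$ gives the classical formula for Sylvester's equation (Bhatia, 1997, Section VII.2),
$$T=\int_0^\infty e^{-az}(\operatorname{ad}T)e^{az}\,\mathrm da .$$
Thus $\|T\|\le\|\operatorname{ad}T\|/\eta$. Indicators commute with $z$, so $\kappa$ applications of this inequality give
$$\|1_{\{z\ge0\}}K_s1_{\{z\le-\eta\}}\|\le2\big(\sqrt{2e\kappa s}/\eta\big)^\kappa\le2e^{-\kappa}.$$

*Step 4: formulas.* We use induction on the formula, as in the rectangle decomposition of Karchmer and Wigderson (1990).

If $M=\max(M_1,M_2)$, then $\psi$ vanishes on both sets $\{M_i>-\eta\}$, and $\{M\ge0\}$ is the union of the sets $\{M_i\ge0\}$. The two bounds add.

If $M=\min(M_1,M_2)$, write $\psi=\psi_1+\psi_2$ with $\psi_1=\psi1_{\{M_1\le-\eta\}}$. Then $\psi_i$ vanishes on $\{M_i>-\eta\}$, we have $\|\psi_i\|_{\mathrm U}\le\|\psi\|_{\mathrm U}$, and $\{M\ge0\}\subset\{M_i\ge0\}$. The two bounds add again. ∎

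For a set $A=\{M\ge0\}$, write $A^+=\{M>-\eta\}$. Theorem 3 follows by writing $1=K_\tau1_{A^+}+K_\tau(1-1_{A^+})$ on $A$ and taking norms in $L_2(Q)$. ∎

We also need an operator that fixes affine functions. Let $\gamma=e^{-\tau(d-1)/d}$ and
$$K=(1+\gamma^{-1})K_\tau-\gamma^{-1}K_{2\tau}.$$
This operator is the identity in degrees zero and one, and it does not depend on $Q$.

**Lemma 2 (Local bounds).** *Let $A=\{M\ge0\}$ with $M$ of size $N$, and suppose that $\delta=8Ne^{-\kappa}\le1$. For continuous $\psi$,*
$$\|1_AK\psi\|_Q\le4\|1_{A^+}\psi\|_{\mathrm U}+\delta\|\psi\|_{\mathrm U}.\tag{7}$$
*If moreover $|\psi|\le\beta$ on $A^+$, with $\beta\ge0$, then*
$$Q(1_A|\psi-K\psi|)\le32\beta\,\mathrm U(A^+)+14\delta(\beta+\|\psi\|_{\mathrm U}).\tag{8}$$

*Proof.* For (7), split $\psi$ along $A^+$, and use Lemma 1 and $1+2/\gamma\le4$. Taking $\psi=1$ gives $Q(A)^{1/2}\le4\mathrm U(A^+)^{1/2}+\delta$. The left side of (8) is at most $\beta Q(A)+Q(A)^{1/2}\|1_AK\psi\|_Q$, and expanding these two terms gives the claim. ∎

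### A.2 Point Clouds

Let $x_1,\dots,x_m,y_1,\dots,y_m$ lie in the unit ball, and let $\ell=\log(mt)$. Let $X_1\ge\dots\ge X_m$ be the numbers $\langle u,x_j\rangle$ in decreasing order, and define $Y_1\ge\dots\ge Y_m$ likewise. For the two empirical measures, the function $F_{\mu,\nu}$ in (1) is
$$F=\frac1m\sum_{k=1}^mX_kY_k .$$

**Proposition 1.** *There is a polynomial $P$ of degree at most $t$ such that $Q(|F-P|)\le C\varepsilon\ell^7$ for every positive rule $Q$ of degree $t$.*

**Sizes of formulas.** Changing the sign of a max–min function or adding a constant preserves its size. Under $\max$ and $\min$, sizes add. If $M,M'$ have sizes $N,N'$, then $(M+M')/2$ has size $NN'$. A set $A$ defined by several inequalities $M_i\ge0$ equals $\{\min_iM_i\ge0\}$, and $A^+$ is obtained by relaxing each inequality by $\eta$.

We need one more construction. Given leaves $z_{j,\pi}$, with $\pi$ in a subset of $\mathbb N_0^2$, the function
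$$\max_{\pi_1+\dots+\pi_m=(k,b)}\ \min_{j\le m}z_{j,\pi_j}\quad\text{has size}\quad\big(2(k+1)(b+1)\big)^{\lceil\log_2m\rceil},\tag{9}$$
provided the maximum is over a nonempty set. To see this, split the indices into two halves, maximize over the feasible partial sums of the first half, and recurse. Taking $z_{j,(1,0)}=\langle u,x_j\rangle$, $z_{j,(0,0)}=\sqrt d$ and $b=0$ shows that $X_k$ has size $e^{C\ell^2}$. The same holds for $Y_k$.

**Parameters.** Set
$$\Lambda=mt^2,\qquad h=\varepsilon/\Lambda,\qquad W=\max_j\max\big(|\langle u,x_j\rangle|,|\langle u,y_j\rangle|\big).$$
An *anchor* is a pair $a=(i,c)$ with $1\le i\le m$ and $c\in h\mathbb Z\cap[-5\Lambda,5\Lambda]$. Let $J\le e^{C\ell}$ be the number of pairs $(a,k)$ with $0\le k\le m$. For an absolute constant $C_0$, let
$$\kappa=\lceil C_0\ell^2\rceil,\qquad r=(4+\log(2J))\,\eta ,$$
with $\eta$ as in Theorem 3. Then $\varepsilon\le\eta^2\le r^2\le C\varepsilon\ell^7$.

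If $3r>1$, Proposition 1 holds with $P=0$, because $Q(|F|)\le1$. We therefore assume $3r\le1$. Then $\eta\le1$, so Section A.1 applies and $t\ge4$. In particular, $Q(W^4)\le6m$.

Below, Lemma 2 is applied to formulas of size $e^{C\ell^2}$, with $\beta+\|\psi\|_{\mathrm U}\le e^{C\ell}$. The terms containing $\delta$ are summed over at most $e^{C\ell}$ indices and integrated over an interval of length at most $2\Lambda$. Their total is at most $e^{C\ell^2-\kappa}$, with $C$ independent of $C_0$. We choose $C_0$ so that this is at most $\varepsilon$, and denote such terms by $\mathrm{neg}$.

**Lemma 3 (First order).** *For every $k$, $\|X_k-KX_k\|_Q\le C\eta$, and likewise for $Y_k$.*

*Proof.* Cover $\{|X_k|\le\Lambda\}$ by at most $e^{C\ell}$ sets $A_c=\{c\le X_k\le c+\eta\}$ with $c\in\eta\mathbb Z$. On $A_c^+$ we have $|X_k-c|\le2\eta$. Applying (7) to $X_k-c$ gives
$$\|1_{A_c}(X_k-KX_k)\|_Q\le\eta\,Q(A_c)^{1/2}+8\eta\,\mathrm U(A_c^+)^{1/2}+\mathrm{neg}.$$
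Each point lies in at most three sets $A_c^+$, so the squares of these norms sum to at most $C\eta^2$. On $\{|X_k|\ge\Lambda\}$, (7) and the fourth moments of $W$ under $Q$ and $\mathrm U$ bound the norm by $C\sqrt m/\Lambda+\mathrm{neg}\le C\varepsilon$. ∎

**Partial sums.** Let $S_k=X_1+\dots+X_k$, with $S_0=0$. For an anchor $a=(i,c)$, define
$$z_j=\langle u,x_j-x_i\rangle-c,\qquad\rho_j=\|x_j-x_i\|+h,\qquad\Gamma_{a,k}(s)=\min_\sigma\sum_j(s\rho_j-\sigma_jz_j)_+ .$$
Here $\sigma\in\{-1,1\}^m$ has exactly $k$ positive entries, and $\Gamma_{a,k}(s)$ is a function of $\theta$ that increases with $s$. Each $z_j/\rho_j$ is a leaf. For any real numbers $z_j$,
$$\sum_j(-\sigma_jz_j)_+=\sum_j(z_j)_+-\sum_{j:\sigma_j=1}z_j.\tag{10}$$
Minimizing over $\sigma$ gives
$$S_k=k(\langle u,x_i\rangle+c)+\sum_j(z_j)_+-\Gamma_{a,k}(0).\tag{11}$$

Regard $X_k,Y_k,S_k$ as positively homogeneous functions of $u\in\mathbb R^d$. Let $G$ be a standard Gaussian vector, and define
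$$u'=u+9rG,\qquad B_k=\mathbb E\,S_k(u')-S_k(u).$$
The function $S_k$ is convex, and it is linear for $k\in\{0,m\}$. Hence $B_0=B_m=0$ and $0\le B_k\le9rm\le3m$.

**Lemma 4 (Choice of an anchor).** *At every point where $W\le\Lambda+1$, and for every $k$, some anchor satisfies $\Gamma_{a,k}(3r)\le2B_k+2mh$. Moreover,*
$$\mathrm I\Big(\sum_{k=1}^{m-1}B_k(Y_k-Y_{k+1})\Big)\le Cmr^2.\tag{12}$$

*Proof.* Let $\sigma$ mark $k$ largest values among the $\langle u,x_j\rangle$. Let $s^*=X_{\max(k,1)}(u')$, a threshold that separates the $k$ largest values $\langle u',x_j\rangle$ from the others. Put $D_j=\sigma_j(\langle u',x_j\rangle-s^*)$. By (10),
$$\sum_j(-D_j)_+=S_k(u')-\sum_{j:\sigma_j=1}\langle u',x_j\rangle,\qquad\text{so}\qquad\sum_j\mathbb E(-D_j)_+=B_k .$$
Choose $i$ minimizing $\mathbb E|D_i|$. For every $j$,
$$2\,\mathbb E|D_j|\ge\mathbb E|\langle u',x_j-x_i\rangle|\ge9r\sqrt{2/\pi}\,\|x_j-x_i\|\ge6r\|x_j-x_i\|.$$
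Let $c=\mathbb Es^*-\langle u,x_i\rangle$, so that $|c|\le2W+3\sqrt m\le4\Lambda$. With this value of $c$, we have $\sigma_jz_j=\mathbb ED_j$, and therefore
$$3r\|x_j-x_i\|-\sigma_jz_j\le\mathbb E|D_j|-\mathbb ED_j=2\,\mathbb E(-D_j)_+ .$$
Rounding $c$ to $h\mathbb Z$ and replacing $\|x_j-x_i\|$ by $\rho_j$ adds at most $2h$ to each term. This proves the first claim.

For (12), write $X_k'=X_k(u')$ and $Y_k'=Y_k(u')$. Then
$$mF(u')-mF(u)=\sum_k(X_k'-X_k)Y_k+\sum_kX_k(Y_k'-Y_k)+\sum_k(X_k'-X_k)(Y_k'-Y_k).$$
By summation by parts, the expectation over $G$ of the first sum is the integrand in (12). The expectation of the second sum has the same form with the two clouds exchanged, so it is nonnegative. Sorting is a contraction for the Euclidean norm, so the third sum has expected absolute value at most $81mr^2$.

Finally, $F$ is homogeneous of degree two. When $\theta\sim\mathrm U$, the vector $u'$ is rotation invariant with $\mathbb E\|u'\|^2=d(1+81r^2)$. The left side thus has mean $81mr^2\,\mathrm I(F)\le81mr^2$. ∎

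**Lemma 5 (Second order).** *We have $Q\big(\big|\sum_k(X_k-KX_k)Y_k\big|\big)\le Cmr^2$.*

*Proof.* By Lemma 3 and the Cauchy–Schwarz inequality, the set $\{W>\Lambda\}$ contributes at most $Cm\eta\sqrt m/\Lambda\le Cm\varepsilon$.

Let $E_k=S_k-KS_k$. Since $K$ fixes affine functions, $E_0=E_m=0$. For $y\in\mathbb R$, let $k(y)=\#\{k:Y_k>y\}$, which depends on $\theta$. On $\{W\le\Lambda\}$, summation by parts gives
$$\sum_k(X_k-KX_k)Y_k=\int_{-\Lambda}^\Lambda E_{k(y)}\,\mathrm dy.\tag{13}$$
We fix $y$ until Step 4.

*Step 1: layers.* For an integer $b\ge1$, define
$$N_{a,k,b}=\max_\sigma\ \max_{b_1+\dots+b_m=b}\ \min_j\frac{b_jh+\sigma_jz_j}{\rho_j},$$
where $b_j\in\mathbb N_0$ and $\sigma$ has $k$ positive entries. By (9), this function has size $e^{C\ell^2}$ when $b\le18m/h$. The definition gives the first implication below, and rounding each term of $\Gamma_{a,k}(s)$ up to a multiple of $h$ gives the second:
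$$N_{a,k,b}\ge s\ \Rightarrow\ \Gamma_{a,k}(s)\le bh,\qquad\quad\Gamma_{a,k}(s)\le(b-m)h\ \Rightarrow\ N_{a,k,b}\ge s.\tag{14}$$

Let $V_k=\min(Y_k-y,\,y-Y_{k+1})$, omitting the undefined term when $k\in\{0,m\}$. Then $V_{k(y)}\ge0$. For $\alpha=(a,k)$, set
$$M_{\alpha,b}=\min(N_{a,k,b}-2r,\ V_k+r),\qquad T_b=\max_\alpha M_{\alpha,b}.$$
If $T_b<r$, then $N_{a,k(y),b}<3r$ for every anchor. By (14) and Lemma 4,
$$T_b<r\ \text{ and }\ W\le\Lambda+1\quad\Longrightarrow\quad bh<2B_{k(y)}+3mh\le9m.\tag{15}$$

Let $b$ range over $1,2,4,\dots$, up to the first value with $bh\ge9m$. Define
$$A_b=\{W\le\Lambda,\ T_b\ge0,\ T_{b/2}\le0\},$$
omitting the last condition for $b=1$. These sets cover $\{W\le\Lambda\}$, because (15) forces $T_b\ge r$ there for the largest $b$.

On $A_b^+$ we have $bh\le4B_{k(y)}+6mh$. This is trivial for $b=1$, and otherwise follows from (15) applied to $b/2$. Summing a geometric series, we obtain everywhere
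$$\sum_bbh\,1_{A_b^+}\le8B_{k(y)}+12mh.\tag{16}$$

*Step 2: cells with bounded overlap.* We use exponential shifts, as in Miller et al. (2013). Let $\xi_\alpha$ be independent standard exponential variables, and put
$$Z_{\alpha,b}=M_{\alpha,b}+\eta\xi_\alpha-\max_{\alpha'\ne\alpha}(M_{\alpha',b}+\eta\xi_{\alpha'}).$$
For fixed shifts, $Z_{\alpha,b}/2$ is a max–min function of size $e^{C\ell^2}$. Define the cells and their relaxations by
$$A_{\alpha,b}=A_b\cap\{Z_{\alpha,b}\ge0\},\qquad A_{\alpha,b}^+=A_b^+\cap\{Z_{\alpha,b}>-2\eta\}.$$
The cells cover $A_b$.

At each $\theta$, the exponential tail gives $\mathbb P(Z_{\alpha,b}>-2\eta)\le e^2\,\mathbb P(Z_{\alpha,b}>0)$, and the events $\{Z_{\alpha,b}>0\}$ are disjoint as $\alpha$ varies. We now condition on $\max_\alpha\xi_\alpha\le\log(2J)$, an event of probability at least $1/2$. Under the conditional law,
$$\mathbb E\sum_\alpha1_{A_{\alpha,b}^+}\le2e^2\,1_{A_b^+}.\tag{17}$$
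On $A_{\alpha,b}^+$, we have $M_{\alpha,b}\ge T_b-(2+\log(2J))\eta\ge-r$. By (14), it follows that for $\alpha=(a,k)$,
$$\Gamma_{a,k}(r)\le bh\quad\text{and}\quad V_k\ge-2r\qquad\text{on }A_{\alpha,b}^+.\tag{18}$$

*Step 3: the error on one cell.* Let $A=A_{\alpha,b}$ with $\alpha=(a,k)$. We apply $\mathrm{Id}-K$ to each term of (11). The affine term disappears. By (18), $0\le\Gamma_{a,k}(0)\le bh$ on $A^+$. So (8) bounds the contribution of this term to $Q(1_A|E_k|)$ by $32bh\,\mathrm U(A^+)+\mathrm{neg}$.

For the term $(z_j)_+$, we distinguish three sets.

- On $\{z_j/\rho_j\ge\eta\}$, apply (8) to $(z_j)_+-z_j$ with $\beta=0$. The contribution is $\mathrm{neg}$.
- On $\{z_j/\rho_j\le-\eta\}$, apply (8) to $(z_j)_+$ with $\beta=0$. The contribution is $\mathrm{neg}$.
- On $A\cap\{|z_j|/\rho_j\le\eta\}$, apply (8) to $(z_j)_+$ with $\beta=2\eta\rho_j$. The contribution is at most $64\eta\rho_j\,\mathrm U(A^+\cap\{|z_j|<2\eta\rho_j\})+\mathrm{neg}$.

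Since $r\ge4\eta$, we have $\sum_j2\eta\rho_j1_{\{|z_j|<2\eta\rho_j\}}\le\Gamma_{a,k}(r)$, which is at most $bh$ on $A^+$. Altogether,
$$Q(1_{A_{\alpha,b}}|E_k|)\le64bh\,\mathrm U(A_{\alpha,b}^+)+\mathrm{neg}.\tag{19}$$

*Step 4: summation.* On $A_{\alpha,b}$, the bound $V_k\ge-2r$ implies that $|Y_l-y|\le2r$ whenever $\min(k,k(y))<l\le\max(k,k(y))$. Thus, on this cell,
$$|E_{k(y)}|\le|E_k|+\sum_l|X_l-KX_l|\,1_{\{|Y_l-y|\le2r\}}.$$
The last sum does not depend on the cell. We sum (19) over the cells, average over the shifts, and use (16) and (17). This yields
$$Q(1_{\{W\le\Lambda\}}|E_{k(y)}|)\le C\,\mathrm I(B_{k(y)})+Cmh+\sum_lQ\big(|X_l-KX_l|\,1_{\{|Y_l-y|\le2r\}}\big)+\mathrm{neg}.$$

Now integrate over $y\in[-\Lambda,\Lambda]$. The first term gives at most $Cmr^2$ by (12), since $\int_{\mathbb R}B_{k(y)}\,\mathrm dy$ is the integrand there. The second gives $Cm\varepsilon$. The third gives at most $Cmr\eta$ by Lemma 3. In view of (13), the lemma follows. ∎

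*Proof of Proposition 1.* Let $P=m^{-1}\sum_k(KX_k)(KY_k)$. This polynomial has degree at most $2D\le t$ and does not depend on $Q$. We have
$$X_kY_k-(KX_k)(KY_k)=(X_k-KX_k)Y_k+X_k(Y_k-KY_k)-(X_k-KX_k)(Y_k-KY_k).$$
Average over $k$. Lemma 5 bounds the first term, and also the second after exchanging the clouds. Lemma 3 and the Cauchy–Schwarz inequality bound the third. Hence $Q(|F-P|)\le Cr^2\le C\varepsilon\ell^7$. ∎

### A.3 Proof of Theorem 1

If either measure is a point mass, $f_{\mu,\nu}$ is quadratic and the error is zero. Otherwise, by Section 4.1, we may assume that $\int\|x\|^q\,\mathrm d\mu=\int\|x\|^q\,\mathrm d\nu=1$. By (1), it suffices to show that
$$|Q(F_{\mu,\nu})-\mathrm I(F_{\mu,\nu})|\le C\varepsilon\log^7t.\tag{20}$$
The left side is at most 2, so we may assume $t\ge4$.

Let $\mu_m,\nu_m$ be the empirical measures of independent samples $(x_j)$ and $(y_j)$ of size $m=t^{12}$. Apply Proposition 1 to the rescaled samples, under both $Q$ and $\mathrm U$. Since $Q(P)=\mathrm I(P)$, we get
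$$|Q(F_{\mu_m,\nu_m})-\mathrm I(F_{\mu_m,\nu_m})|\le C\varepsilon\log^7t\cdot\max_j\|x_j\|\cdot\max_j\|y_j\|.\tag{21}$$
The two maxima are independent, and each has expectation at most $m^{1/q}\le e^{12}$.

It remains to bound the sampling error. Let $g=\sqrt d\,(q_{\mu,\theta}-q_{\mu_m,\theta})$ and $a(\theta)^4=\int\langle u,x\rangle^4\,\mathrm d\mu(x)$, so that $Q(a^4)\le3$. The integral $\int_0^1|g|$ equals the $L_1$ distance between the two distribution functions. The binomial variance and Markov's inequality therefore give
$$\mathbb E\int_0^1|g|\le\frac2{\sqrt m}\int_0^\infty\min(1,a^2/s^2)\,\mathrm ds=\frac{4a}{\sqrt m}.$$
Also $\mathbb E\int_0^1g^4\le16a^4$. By Hölder's inequality, $\mathbb E\int_0^1g^2\le Ca^2m^{-1/3}$. The same bound holds for $\nu$. Changing one factor at a time in (1) and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\,Q(|F_{\mu,\nu}-F_{\mu_m,\nu_m}|)\le Cm^{-1/6}=Ct^{-2}\le C\varepsilon.$$
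This also holds for $Q=\mathrm U$. Taking expectations in (21) proves (20). ∎

### A.4 Proof of Theorem 2

Let $\zeta$ be the first coordinate of $\theta$. For the measures in the theorem,
$$f_{\mu,\nu}=\zeta^2+\frac1d-2\,\mathrm I(|\zeta|)\,|\zeta|.\tag{22}$$
Write $\zeta=\sin\phi$. Under $\mathrm U$, the angle $\phi$ has density $c_d\,\omega(\phi)$ on $(-\pi/2,\pi/2)$, where $\omega=\cos^{d-2}$. Thus $\mathrm I(|\zeta|)=2c_d/(d-1)$. By Hölder's inequality,
$$\mathrm I(|\zeta|)^2\ge\mathrm I(\zeta^2)^3/\mathrm I(\zeta^4)\ge1/(3d).$$

Let $N\in\{t,t+1\}$ be even, and let $\lambda=\lambda_N\in[2d,2t(t+d)]$. Let $p$ be the orthogonal polynomial of degree $N$ for the law of $\zeta$, normalized by $p(0)=1$. Draw $\zeta$ from the Gauss quadrature on the zeros of $p$, and then draw $\theta$ uniformly given $\zeta$. The resulting law $Q_0$ is a positive rule of degree $2N-1\ge t$.

We first bound $Q_0(\zeta^{-2})$. The function $y(\phi)=p(\sin\phi)$ satisfies
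$$(\omega y')'+\lambda\omega y=0,\qquad y(0)=1,\qquad y'(0)=0 .$$
On $[0,\pi/2)$, the energy $(\omega y')^2+\lambda\omega^2y^2$ has derivative $2\lambda\omega\omega'y^2\le0$. Hence $\omega|y|\le1$, and the differential equation then gives $\omega|y'|\le\lambda\phi$. As $\omega$ is nonincreasing, it follows that $\omega|1-y|\le\min(2,\lambda\phi^2/2)$. The polynomial $(1-p(\zeta))/\zeta^2$ equals $\zeta^{-2}$ at the nodes, so
$$Q_0(\zeta^{-2})=\mathrm I\Big(\frac{1-p(\zeta)}{\zeta^2}\Big)\le2c_d\int_0^{\pi/2}\frac{\min(2,\lambda\phi^2/2)}{\sin^2\phi}\,\mathrm d\phi\le Cc_d\sqrt\lambda.\tag{23}$$

For $s>0$, let $g_s=s^2/(\zeta^2+s^2)$. Since $p$ is even with real zeros, $p(\mathrm is)$ is real and nonzero. The function $g_s\,(1-p(\zeta)^2/p(\mathrm is)^2)$ is a polynomial of degree $2N-2$. It lies below $g_s$ and agrees with it at the nodes, so $Q_0(g_s)\le\mathrm I(g_s)$ for all $s$.

For $s\le\lambda^{-1/2}$, we have $\mathrm I(g_s)\ge c_d\,s\,\omega(s)\ge\frac34c_ds$. By (23), $Q_0(g_s)\le Cc_d\sqrt\lambda\,s^2$. Thus $\mathrm I(g_s)-Q_0(g_s)\ge c_ds/2$ for $s\le c\lambda^{-1/2}$. Using the identity $|\zeta|=\frac2\pi\int_0^\infty(1-g_s)\,\mathrm ds$, we obtain
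$$Q_0(|\zeta|)-\mathrm I(|\zeta|)\ge c\,c_d/\lambda .$$
By (22),
$$\mathrm I(f_{\mu,\nu})-Q_0(f_{\mu,\nu})\ge\frac{c\,(d-1)\,\mathrm I(|\zeta|)^2}{\lambda}\ge\frac c{t(t+d)}.$$

To obtain equal weights, we use the theorem of Seymour and Zaslavsky (1984). It implies that, for a probability measure of full support on $\mathbb S^{d-1}$ and finitely many continuous functions, some finite set has the same averages. Apply it to $(Q_0+\mathrm U)/2$, the function $f_{\mu,\nu}$, and a basis of the polynomials of degree at most $t$. The resulting set is a $t$-design whose error is half that of $Q_0$. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** This is the standard duality between moment matching and sandwiching polynomials; see Bazzi (2009). The functional
$$g\mapsto\inf\{\mathrm I(P):\deg P\le t,\ P\ge g\}$$
is sublinear on continuous functions. By the Hahn–Banach theorem, it dominates a linear functional that agrees with it at $f_{\mu,\nu}$. This linear functional is positive and equals $\mathrm I$ on polynomials of degree at most $t$, so it is a positive rule. Theorem 1 then provides $P_+$. The same argument applied to $-f_{\mu,\nu}$ provides $P_-$. If the bound (3) is zero, $f_{\mu,\nu}$ is itself quadratic. ∎

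**Proof of Corollary 2.** The first claim follows from Remark 1 and Theorem 1. The addition formula gives $\|\varphi(\theta)\|^2=s$. Hence $\mathbb E\|\bar\varphi\|^2=s/n$ and, in Frobenius norm, $\mathbb E\|\hat\Sigma-\mathrm{Id}\|^2\le s^2/n$. By Markov's inequality, with probability at least $1-8s^2/n$ we have both $\|\hat\Sigma^{-1}\|_{\mathrm{op}}\le2$ and $\|\bar\varphi\|<1/(2\sqrt s)$. All the weights in (2) are then positive. ∎

**Proof of Corollary 3.** Let $M=\min_j\langle u,v_j\rangle$ and $\kappa=\lceil\log(Nt)\rceil$. The claim is trivial if $\eta>1$. Otherwise, Theorem 3 applied to $M$ and to $-M$ gives
$$|Q(\mathcal C)-\mathrm U(\mathcal C)|\le\mathrm U(|M|\le\eta)+8/t .$$
For a standard Gaussian vector $G$, Nazarov's inequality (Chernozhukov et al., 2017) gives
$$\mathbb P\big(|\min_j\langle G,v_j\rangle|\le s\big)\le2s\big(\sqrt{2\log N}+2\big).$$
The direction of $G$ is uniform and independent of $\|G\|$, and $\mathbb P(\|G\|^2\le2d)\ge1/2$. Therefore $\mathrm U(|M|\le\eta)\le C\eta\sqrt{\log(2N)}$. Since $1/t\le\sqrt\varepsilon$, the result follows. ∎
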